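\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[mathscr]{eucal}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Reg}{\mathbb{S}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Uadm}{\mathfrak{U}}
\newcommand{\Um}{\mathfrak{U}_{\mathsf m}}
\newcommand{\Usm}{\mathfrak{U}_{\mathsf{sm}}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\cA}{\mathcal{A}}
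\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Lyap}{\mathcal{V}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Robustness under convergence in law]
{Robustness of Optimal Control for Regime-Switching Diffusions with
Measurable Coefficients under Convergence in Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study robustness to model error for controlled regime-switching diffusions whose coefficients are only measurable in the state. The diffusion matrices are uncontrolled and locally nondegenerate, and the driftless diffusions they generate are unique in law. Switching rates and costs are bounded, and all bounds and growth constants are uniform along the approximating sequence. Drifts, rates and costs converge locally in measure, uniformly in the action. Of the diffusion matrices we ask only that the driftless diffusions converge in law, so the matrices themselves need not converge. We prove that the optimal values converge and that near-optimal Markov policies of the approximating models are near optimal for the true model. This holds for the discounted cost, for the finite horizon and exit time costs (with continuous terminal costs and an exterior ball condition), and for the ergodic cost (with stationary policies, a common Lyapunov function and an irreducible true model). With at least two regimes the condition on the diffusion matrices is sharp: whenever it fails, both conclusions fail for a discounted problem with two actions. The proofs use occupation measures and require no regularity of the HJB system.
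\end{abstract}

\maketitle

\section{Introduction}

In stochastic optimal control one steers a randomly perturbed system so as to minimize an expected cost. For diffusions the standard tool is the Hamilton--Jacobi--Bellman (HJB) equation, whose minimizing selectors are the optimal feedback policies \cite{Kr80,ABG}. The same is true of regime-switching diffusions, whose coefficients also depend on a finite-valued process with controlled jump rates \cite{GAM93,GAM97}.

A policy is seldom run on exactly the model from which it was computed. Let $\cJ^v$ and $V$ be the cost of a policy $v$ and the optimal value in the true model, and let $\cJ_n^v$ and $V^n$ be their analogues in a sequence of approximating models. The \emph{continuity} problem asks whether $V^n\to V$. The \emph{robustness} problem asks whether $\cJ^{v_n}\to V$ when $v_n$ is optimal, or nearly so, for the $n$th model. The second question pairs the policy of one model with the dynamics of another, so it is not settled by the first.

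In discrete time these questions were studied by Kara and Y\"uksel \cite{KY20}. Reisinger and Zhang \cite{RZ21} proved stability of regularized feedback controls for exit time problems. Pradhan and Y\"uksel \cite{PY24} established continuity and robustness for nondegenerate diffusions under the discounted, ergodic, finite horizon and exit time criteria. The work closest to ours is that of Pradhan and Rathia \cite{PR25}, who extended these results to regime-switching diffusions; their later paper \cite{PR26} treats structured policies and discretizations. In \cite{PY24,PR25} the coefficients are locally Lipschitz and converge almost everywhere. The proofs rest on $W^{2,p}$ bounds that are uniform in $n$, and they show that $\cJ_n^{v_n}$ and $\cJ^{v_n}$ both converge to the cost of a single limit policy.

For less regular data, the results we know concern values and verification. Control problems with measurable coefficients are studied in \cite{Cr24,dF25,DW25}. In particular, Criens \cite{Cr24} proves a stability result for the value functions of exit time problems, and Criens, Park and Park \cite{CPP26} show that regularization can change the limiting value when uniqueness fails. Convergence of HJB solutions in periodic homogenization is classical \cite{BBM86}.

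We prove robustness when the coefficients, including the true diffusion matrix, are measurable and the diffusion matrices need not converge. Both steps of the earlier method break down here. Uniform $W^{2,p}$ bounds are unavailable, and for a general sequence of policies $\cJ_n^{v_n}$ and $\cJ^{v_n}$ have different limits (Example~\ref{ex:1d}).

\medskip\noindent\textbf{Contributions.}
Throughout, the models satisfy common bounds and a common growth condition, their diffusion matrices are uncontrolled and locally nondegenerate, and their driftless diffusions are unique in law. Drifts, rates and costs converge locally in measure, uniformly in the action.
\begin{enumerate}
\item \textbf{Continuity and robustness.} If the driftless diffusions converge in law, then the values converge and all near-optimal Markov policies are robust. This holds for the discounted cost (Theorems~\ref{th:dc} and~\ref{th:dr}), and for the finite horizon and exit time costs with continuous terminal costs and an exterior ball condition (Theorem~\ref{th:fe}). Near optimality is needed only at the initial state in question, and no irreducibility is assumed.
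\item \textbf{Ergodic cost.} The same conclusions hold for stationary policies when there is a common Lyapunov function and the true model is irreducible (Theorems~\ref{th:ec} and~\ref{th:er}).
\item \textbf{Necessity.} If there are at least two regimes and the driftless diffusions do not converge in law to the true ones, then some discounted problem is neither continuous nor robust (Theorem~\ref{th:nec}).
\item \textbf{Uniformity in the policy.} If the diffusion matrices converge locally in measure, the costs converge uniformly over the policies considered above (Theorem~\ref{th:unif}).
\end{enumerate}

The argument has two main steps. First, we run the same policies in the approximating models and in the true model, and show that the second limit occupation measure is absolutely continuous with respect to the first (Lemma~\ref{l:ac}). This uses Krylov's upper and lower bounds on occupation times \cite{Kr80,Kr21}. Second, we show that optimality is inherited under absolute continuity (Lemmas~\ref{l:face} and~\ref{l:eface}). This builds on the convexity of the set of Girsanov densities, an observation of Bene\v{s} \cite{Be71}. We also use the superposition theorem of Kurtz and Stockbridge \cite{KS98,KS01}, and limit arguments in the style of \cite{SV}.

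\medskip\noindent\textbf{Paper organization.}
Section~\ref{s:prob} sets up the problem and Section~\ref{s:flow} develops the tools. Section~\ref{s:disc} treats the discounted cost, Section~\ref{s:erg} the ergodic cost, and Section~\ref{s:fe} the finite horizon and exit time costs. Section~\ref{s:ex} gives examples and Section~\ref{s:con} concludes. The appendix derives two lemmas from known results.

\section{Description of the problem}\label{s:prob}

Let $\Act$ be a compact metric space, $\Reg=\{1,\dots,N\}$ and $E=\Rd\times\Reg$. Functions of $\zeta\in\Act$ are extended to the probability measures $\cP(\Act)$ by integration. The state $Z=(X,S)$ satisfies
\[
dX_t=b(X_t,S_t,U_t)\,dt+\sigma(X_t,S_t)\,dW_t,
\]
and $S$ jumps from $i$ to $j\ne i$ at rate $m_{ij}(X_t,U_t)$. With $a=\frac12\sigma\sigma^{\mathsf T}$, the generator is
\begin{equation}\label{e:gen}
\sL_\zeta\phi(x,i)=\Tr\bigl(a(x,i)\nabla^2\phi(x,i)\bigr)+b(x,i,\zeta)\cdot\nabla\phi(x,i)
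+\sum_{j\ne i}m_{ij}(x,\zeta)\bigl(\phi(x,j)-\phi(x,i)\bigr).
\end{equation}
A \emph{model} consists of $a,b,m$ and a running cost $c\colon E\times\Act\to\RR$.

\subsection{Assumptions}
\begin{itemize}
\item[(A1)] \emph{Measurability and bounds:} The coefficients are Borel in $x$ and continuous in $\zeta$. Moreover $0\le m_{ij}\le M$, $|c|\le M$, and $|b|\le C_R$ for $|x|\le R$.
\item[(A2)] \emph{Growth:} $\langle b(x,i,\zeta),x\rangle^++\Tr a(x,i)\le C_0(1+|x|^2)$.
\item[(A3)] \emph{Nondegeneracy:} $a(x,i)\ge C_R^{-1}I$ for $|x|\le R$ and every $R>0$.
\item[(A4)] \emph{Uniqueness in law:} For each $(x,i)$, the martingale problem for $\Tr(a(\cdot,i)\nabla^2)$ started at $x$ has exactly one solution $Q^i_x$. We call it the \emph{driftless diffusion} of regime $i$.
\end{itemize}
Given (A1)--(A3), condition (A4) is automatic if $d\le2$ or if $a$ is continuous \cite{SV}, and if $a$ is piecewise constant on finitely many polyhedra \cite{BP87}. It can fail for $d\ge3$ \cite{Na97}, and then so does continuity (Example~\ref{ex:uniq}).

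Strong solutions need not exist, so we use the weak formulation. Let $Z$ be the coordinate process on $C(\RR_+;\Rd)\times D(\RR_+;\Reg)$, with natural filtration $(\mathcal F_t)$. The set $\Uadm$ of \emph{admissible controls} consists of the predictable $\cP(\Act)$-valued processes. A \emph{Markov policy} has the form $U_t=v(t,X_t,S_{t-})$ with $v$ Borel, and it is \emph{stationary} if $v$ does not depend on $t$. These two classes are denoted by $\Um$ and $\Usm$.

Under the reference law $\Prob^\circ_z$, the process $S$ is a Markov chain with all jump rates equal to one and, given $S$, the process $X$ follows the driftless diffusion of the current regime. Let $\mathsf N^j$ count the jumps into regime $j$. For $U\in\Uadm$, let $\Lambda^U$ be the solution, with $\Lambda_0^U=1$, of
\begin{equation}\label{e:gir}
d\Lambda^U_t=\Lambda^U_{t-}\Bigl[\tfrac12a^{-1}(Z_t)b(Z_t,U_t)\cdot dX_t
+\sum_{j\ne S_{t-}}\bigl(m_{S_{t-}j}(X_t,U_t)-1\bigr)(d\mathsf N^j_t-dt)\Bigr].
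\end{equation}
By the exponential formula,
\begin{equation}\label{e:prod}
\Lambda^U_t=\Theta^U_t\prod_{s\le t,\ S_s\ne S_{s-}}m_{S_{s-}S_s}(X_s,U_s),
\end{equation}
where $\Theta^U$ is continuous and positive. The controlled law $\Prob^U_z$ has density $\Lambda^U_t$ with respect to $\Prob^\circ_z$ on $\mathcal F_t$, and it solves the martingale problem for $\sL_{U_t}$. For a Markov policy it is the only solution, also up to exit times, and it is Markov. These facts are recalled in the appendix.

\subsection{Cost criteria}
Let $\alpha>0$ and $T>0$, and let the terminal cost $g\colon E\to\RR$ be bounded and continuous. The \emph{discounted}, \emph{ergodic} and \emph{finite horizon} costs are
\begin{gather*}
\cJ^U_\alpha(z)=\Exp^U_z\int_0^\infty e^{-\alpha t}c(Z_t,U_t)\,dt,\qquad
\sE_z(U)=\limsup_{t\to\infty}\frac1t\,\Exp^U_z\int_0^tc(Z_s,U_s)\,ds,\\
\cJ^U_T(z)=\Exp^U_z\Bigl[\int_0^Tc(Z_t,U_t)\,dt+g(Z_T)\Bigr].
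\end{gather*}
For the \emph{exit time} cost, let $\cO\subset\Rd$ be bounded, open and connected, with an exterior ball at each boundary point. Let $\tau=\inf\{t\ge0:X_t\notin\cO\}$, and let $\beta\ge0$ be bounded, Borel in $z$ and continuous in $\zeta$. For $z\in\bar\cO\times\Reg$ put
\[
\cJ^U_e(z)=\Exp^U_z\Bigl[\int_0^\tau e^{-\int_0^t\beta(Z_s,U_s)ds}c(Z_t,U_t)\,dt
+e^{-\int_0^\tau\beta(Z_s,U_s)ds}g(Z_\tau)\Bigr].
\]
The optimal values $V_\alpha,V_T,V_e$ are the infima over $\Uadm$, and $\sE^*=\inf_z\inf_U\sE_z(U)$.

\subsection{Approximating models}
The $n$th model is $(a_n,b_n,m^n,c_n)$. Objects attached to it carry the index $n$.
\begin{itemize}
\item[(A5)] Every model satisfies (A1)--(A4) with the same constants, and
\[
\sup_{\zeta\in\Act}\bigl(|b_n-b|+|m^n-m|+|c_n-c|\bigr)\to0\quad\text{locally in measure}.
\]
\item[(A6)] \emph{Convergence in law:} $Q^{n,i}_x\to Q^i_x$ weakly on $C(\RR_+;\Rd)$ for every $(x,i)\in E$.
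\end{itemize}
Condition (A6) involves no control, drift, switching or cost. It holds if $a_n\to a$ locally in measure (Lemma~\ref{l:avg}), and also in homogenization (Example~\ref{ex:hom}). The constant sequence consisting of the true model satisfies (A5) and (A6), so every result below applies to it. We use this often.

\subsection{Continuity and robustness problems}
Let $(\cJ,V)$ stand for the discounted, finite horizon or exit time cost and its value.
\begin{itemize}
\item \textbf{Continuity} means that $V^n\to V$ uniformly on compact sets.
\item \textbf{Robustness} means that for every compact set $K$ of initial states and every $\eps>0$ there are $\delta>0$ and $n_0$ such that, for all $n\ge n_0$, $z\in K$ and $v\in\Um$,
\begin{equation}\label{e:rob}
\cJ^v_n(z)\le V^n(z)+\delta\quad\Longrightarrow\quad\cJ^v(z)\le V(z)+\eps .
\end{equation}
\end{itemize}
The ergodic versions are stated in Section~\ref{s:erg}.

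\begin{remark}
We read the hypotheses of \cite{PR25} with constants independent of $n$, continuous terminal costs, and a domain satisfying the exterior ball condition. They then imply ours, so Theorems 3.3, 3.4, 4.3, 4.5, 5.3, 5.4, 6.3 and 6.4 of that paper are special cases of the results below. Some uniformity in $n$ is indispensable; see Example~\ref{ex:sticky}.
\end{remark}

\subsection*{Notation}
We write $B_r(y)$ for an open ball, $B_r=B_r(0)$, and $\tau_R$ for the exit time of $X$ from $B_R$. Lebesgue measure on $E$ is its product with counting measure on $\Reg$, and $|A|$ is the Lebesgue measure of $A$. We write $\mu(f)=\int f\,d\mu$, and $\Ind_\cO$ for the indicator of $\{x\in\cO\}$. The constant $C$ may change from line to line.

\section{Analysis of Occupation Flows}\label{s:flow}

In this section $\cO$ is either $\Rd$, in which case $\tau=\infty$, or the domain of the exit time problem. The first two lemmas follow from known results and are proved in the appendix.

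\begin{lemma}\label{l:est}
The following hold uniformly over all models satisfying (A1)--(A4) with given constants, all $U\in\Uadm$, and all initial laws in a given tight set.
\begin{itemize}
\item[(i)] For each $T$, $\Prob^U(\tau_R\le T)\to0$ as $R\to\infty$. If $\cO$ is bounded, then $\Prob^U(\tau>T)+\Exp^U(\tau-T)^+\to0$ as $T\to\infty$.
\item[(ii)] We have
\[
\Exp^U\int_0^{T\wedge\tau_R}|f(t,Z_t)|\,dt\le C(R,T)\,\|f\|_{L^{d+1}((0,T)\times B_R\times\Reg)}.
\]
Hence $\Exp^U\int_0^T|f_k(t,Z_t)|\,dt\to0$ whenever the $f_k$ are uniformly bounded and tend to zero locally in measure.
\item[(iii)] Let $K_0\subset\cO$ and $K\subset(0,\infty)\times\cO$ be compact, and let $\eps>0$. There is $\delta>0$ such that
\[
\Exp^U_{x,j}\int_0^\tau\Ind_A(t,X_t)\Ind_{\{S_t=j\}}\,dt\ge\delta
\]
for all $x\in K_0$, $j\in\Reg$ and Borel $A\subset K$ with $|A|\ge\eps$.
\end{itemize}
\end{lemma}

\begin{definition}
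A \emph{flow} with initial law $\nu$ and policy $v\in\Um$ is a measure $\pi=dt\,\mu_t(dz)\,v(t,z)(d\zeta)$ such that the $\mu_t$ are probability measures on $\bar\cO\times\Reg$ and
\begin{equation}\label{e:fwd}
\mu_t(\phi)=\nu(\phi)+\int_{\{s\le t\}}\Ind_\cO\,\sL_\zeta\phi(z)\,\pi(ds,dz,d\zeta),
\qquad t\ge0,\ \phi\in C^2_c(E).
\end{equation}
\end{definition}

The values of $v$ on $\partial\cO$ play no role and are disregarded. Every control $U$ has a flow, given by $\pi(f)=\Exp^U_\nu\int_0^\infty f(t,Z_{t\wedge\tau},U_t)\,dt$. Conversely, every flow comes from its own policy.

\begin{lemma}\label{l:sup}
Under (A1)--(A4), if $\pi$ is a flow with initial law $\nu$ and policy $v$, then $\mu_t$ is the law of $Z_{t\wedge\tau}$ under $\Prob^v_\nu$ for all $t$.
\end{lemma}

\subsection{Limits of flows}
Let $G^i_\alpha f(x)=\int_0^\infty e^{-\alpha t}\,Q^i_x[f(X_t)]\,dt$ be the resolvent of the driftless diffusion.

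\begin{lemma}\label{l:avg}
Let all models satisfy (A1)--(A4) with the same constants, and fix $\alpha>0$. The following are equivalent.
\begin{itemize}
\item[(i)] (A6) holds.
\item[(ii)] $G^{n,i}_\alpha f\to G^i_\alpha f$ locally in measure, for all $i$ and $f\in C_c^\infty(\Rd)$.
\item[(iii)] For all $i$, $R$, $T$ and $\phi\in C^2_c(\Rd)$,
\[
\sup_{|x|\le R}Q^{n,i}_x\Bigl[\sup_{t\le T}\Bigl|\int_0^t\Tr\bigl((a_n-a)(X_s,i)\nabla^2\phi(X_s)\bigr)ds\Bigr|\Bigr]\to0 .
\]
\end{itemize}
They hold if $a_n\to a$ locally in measure.
\end{lemma}

\begin{proof}
We drop the indices $i$ and $\alpha$, and put $\cA=\Tr(a\nabla^2)$ and $\cA_n=\Tr(a_n\nabla^2)$. Lemma~\ref{l:est} applies to the driftless diffusions, as the case $b=0$, $m=0$. Its part (ii) gives the last assertion. Clearly (i) implies (ii).

Assume (ii). By Lemma~\ref{l:est}(ii), it extends to bounded Borel $f$ with compact support. Put $f_n=(\cA_n-\cA)\phi$. Since $G^n(\alpha-\cA_n)\phi=\phi=G(\alpha-\cA)\phi$, the uniformly bounded functions
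\[
u_n:=G^nf_n=(G^n-G)(\alpha-\cA)\phi
\]
tend to zero locally in measure. Let $I_t=\int_0^te^{-\alpha s}f_n(X_s)\,ds$. The Markov property gives
\[
Q^n_x[I_t^2]=2\,Q^n_x\Bigl[\int_0^te^{-\alpha s}f_n(X_s)\bigl(e^{-\alpha s}u_n(X_s)-e^{-\alpha t}u_n(X_t)\bigr)ds\Bigr].
\]
Therefore $\int_0^TQ^n_x[I_t^2]\,dt\le C\int_0^TQ^n_x|u_n(X_t)|\,dt\to0$, uniformly for $|x|\le R$. The paths of $I$ are uniformly Lipschitz, so $\sup_{t\le T}|I_t|\to0$ in mean, with the same uniformity. Integration by parts in $\int_0^te^{\alpha s}dI_s$ gives (iii).

Assume (iii). The laws $Q^n_x$ are tight. Let $Q$ be a limit along a subsequence, let $s<t$, and let $Y$ be bounded, continuous and $\mathcal F_s$-measurable. By (iii),
\[
Q^n_x\Bigl[Y\Bigl(\phi(X_t)-\phi(X_s)-\int_s^t\cA\phi(X_r)\,dr\Bigr)\Bigr]\to0 .
\]
By Lemma~\ref{l:est}(ii) the occupation measures of the $Q^n_x$ are uniformly absolutely continuous, and that of $Q$ is therefore absolutely continuous. Approximating $\cA\phi$ in measure by continuous functions, we may pass to the limit. Thus $Q$ solves the martingale problem for $\cA$, and $Q=Q_x$ by (A4).
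\end{proof}

\begin{lemma}\label{l:cpt}
Suppose (A1)--(A6) hold. Let $\pi^n$ be a flow of the $n$th model with initial law $\nu_n$, where $\nu_n\to\nu$ weakly. Then there is a flow $\pi$ of the true model with initial law $\nu$ such that, along a subsequence, $\mu^n_t\to\mu_t$ weakly for every $t$ and
\begin{equation}\label{e:conv}
\int_{\{t\le T\}}\Ind_\cO f\,d\pi^n\to\int_{\{t\le T\}}\Ind_\cO f\,d\pi
\end{equation}
for every $T$ and every bounded Borel $f(t,z,\zeta)$ that is continuous in $\zeta$. If all $\pi^n$ have the same policy, then $\pi$ has that policy.
\end{lemma}

We write $\pi^n\to\pi$ for this mode of convergence.

\begin{proof}
By Lemma~\ref{l:sup}, $\pi^n$ is the flow of a Markov policy $v_n$, so Lemma~\ref{l:est} applies. The measures $\mu^n_t$, $t\le T$, are tight, and the maps $t\mapsto\mu^n_t(\phi)$ are uniformly Lipschitz by \eqref{e:fwd}. Along a subsequence, therefore, $\mu^n_t\to\mu_t$ for all $t$, and $\Ind_\cO\pi^n$ and $\Ind_{\partial\cO}\pi^n$ converge weakly on bounded time intervals. Let $\pi$ be the sum of the two limits.

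The second limit is carried by $\partial\cO$. By Lemma~\ref{l:est}(ii), the $(t,z)$-marginal of the first is absolutely continuous. The exterior balls show that $\partial\cO$ has no density points, so $|\partial\cO|=0$. Hence the first limit is $\Ind_\cO\pi$, which proves \eqref{e:conv} for continuous $f$. For general $f$, Lusin's theorem gives uniformly bounded continuous $f_k$ with $\sup_\zeta|f-f_k|\to0$ locally in measure, and Lemma~\ref{l:est}(ii) yields \eqref{e:conv}.

To pass to the limit in \eqref{e:fwd}, apply \eqref{e:conv} to $f=\sL_\zeta\phi$. The drift and switching terms of $\sL^n_\zeta\phi-\sL_\zeta\phi$ contribute $o(1)$, by (A5) and Lemma~\ref{l:est}(ii). The second order term contributes $\Exp^{n,v_n}_{\nu_n}A^n_{t\wedge\tau}$, where
\[
A^n_t=\int_0^t\Tr\bigl((a_n-a)\nabla^2\phi\bigr)(Z_s)\,ds,\qquad |A^n_t|\le Ct .
\]
Under the reference law of the $n$th model, and given $S$, the path of $X$ on $[0,T]$ is a concatenation of driftless pieces. Their expected number is at most $1+NT$. Lemma~\ref{l:avg}(iii) thus shows that $\sup_{t\le T\wedge\tau_R}|A^n_t|\to0$ in probability under the reference laws. The densities $\Lambda_{T\wedge\tau_R}$ are bounded in $L^2$ by \eqref{e:mom}, so the same holds under $\Prob^{n,v_n}_{\nu_n}$. Lemma~\ref{l:est}(i) removes $\tau_R$. Hence $\pi$ satisfies \eqref{e:fwd}.

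If $v_n=v$ for all $n$, apply \eqref{e:conv} to $f(t,z,\zeta)-f(t,z,v(t,z))$ to see that $\pi$ has policy $v$.
\end{proof}

\subsection{Absolute continuity}
For a flow $\pi$ of the true model, put
\[
t_j=\inf\{t\ge0:\mu_t(\cO\times\{j\})>0\}\in[0,\infty],\qquad
D=\{(t,x,j):x\in\cO,\ t>t_j\}.
\]

\begin{lemma}\label{l:ac}
Suppose (A1)--(A6) hold and $\pi^n\to\pi$ as in Lemma~\ref{l:cpt}.
\begin{itemize}
\item[(i)] Let $K\subset D$ be compact and $\eps>0$. There is $\delta>0$ such that, for all large $n$, we have $\int f\,d\pi^n\ge\delta$ for every Borel $f$ with $0\le f\le\Ind_K$ and $\int f\,dt\,dz\ge\eps$.
\item[(ii)] For each $j$, the set $W_j=\{(t,x,i,\zeta):t<t_j,\ x\in\cO,\ i\ne j,\ m_{ij}(x,\zeta)>0\}$ is $\pi$-null.
\item[(iii)] Let $\tilde\pi^n$ be flows of the true model with the same policies as $\pi^n$, and let $\tilde\pi^n\to\tilde\pi$. Then $\tilde\pi\ll\pi$ on $D\times\Act$. If $\pi$ and $\tilde\pi$ have the same initial law, then $\Ind_\cO\tilde\pi\ll\Ind_\cO\pi$.
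\end{itemize}
\end{lemma}

\begin{proof}
(i) It suffices to treat the case in which $K$ lies in one regime $j$. Choose $s$, smaller than all times in $K$, with $\mu_s(\cO\times\{j\})>0$. Since $\mu^n_s\to\mu_s$, there is a compact $K_0\subset\cO$ with $\liminf_n\mu^n_s(K_0\times\{j\})>0$. The set $A=\{f\ge\eps/(2|K|)\}$ has measure at least $\eps/2$. Apply the Markov property at time $s$ and Lemma~\ref{l:est}(iii) to $A$.

(ii) The integral $\int_{W_j}m_{ij}\,d\pi$ is the expected number of jumps into $j$ before $t_j\wedge\tau$. Such a jump would put the process in $\cO\times\{j\}$ at some rational time before $t_j$, which has probability zero.

(iii) Let $v_n$ be the common policy, and let $F\subset D\times\Act$ be compact with $\pi(F)=0$. Choose continuous functions $\chi_k\downarrow\Ind_F$, with values in $[0,1]$, all supported in $K\times\Act$ for one compact $K\subset D$. Put $f_{n,k}(t,z)=\chi_k(t,z,v_n(t,z))$. Then
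\[
\lim_k\lim_n\int f_{n,k}\,d\pi^n=\lim_k\pi(\chi_k)=0 .
\]
By (i), $\lim_k\limsup_n\int f_{n,k}\,dt\,dz=0$. Lemma~\ref{l:est}(ii), applied to the true model, now gives
\[
\tilde\pi(F)=\lim_k\lim_n\int f_{n,k}\,d\tilde\pi^n=0 .
\]
By inner regularity, $\tilde\pi\ll\pi$ on $D\times\Act$.

Suppose the initial laws agree, and consider the process whose flow is $\tilde\pi$. If it starts in $\cO$, then $t_{S_0}=0$ almost surely. During $(0,\tau)$, the pair $(t,Z_t)$ can therefore leave $D$ only by a jump into some regime $j$ at a time $t\le t_j$. The expected number of such jumps is $\sum_j\int_{W_j\cap(D\times\Act)}m_{ij}\,d\tilde\pi$, which vanishes by (ii) and the absolute continuity just proved. Hence $\Ind_\cO\tilde\pi$ is carried by $D\times\Act$.
\end{proof}

\subsection{Inheritance of optimality}
Fix an initial law $\nu$. We call $\Phi\colon\Uadm\to\RR$ a \emph{regular cost} if it is a limit, uniformly on $\Uadm$, of functionals
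\begin{equation}\label{e:reg}
U\mapsto\Exp^U_\nu\Bigl[\int_0^T\gamma_t(U_t)\,dt+Y\Bigr]
=\Exp^\circ_\nu\Bigl[\int_0^T\Lambda^U_{t-}\gamma_t(U_t)\,dt+\Lambda^U_TY\Bigr],
\end{equation}
where $T<\infty$, $\gamma_t(\omega,\zeta)$ is bounded and progressively measurable, and $Y$ is bounded and $\mathcal F_T$-measurable. The next lemma takes the place of the characterization of optimal policies as minimizing selectors.

\begin{lemma}\label{l:face}
Suppose (A1)--(A4) hold and $\bar v\in\Um$ minimizes a regular cost $\Phi$ over $\Uadm$. Let $\tilde v\in\Um$ have the form $\tilde v(t,z)(d\zeta)=f(t,z,\zeta)\,\bar v(t,z)(d\zeta)$ with $f$ Borel. Then $\tilde v$ also minimizes $\Phi$.
\end{lemma}

\begin{proof}
We work under $\Prob^\circ_\nu$ and take predictable versions of the controls constructed below.

\emph{Step 1.} Suppose that $U'\in\Uadm$ satisfies $U'_t\le L\bar v_t$, as measures on $\Act$, and $\Lambda^{U'}_t\le L\Lambda^{\bar v}_t$, for all $t$ and a constant $L\ge1$. We claim that $U'$ is optimal. Put $\theta=1/(2L^2)$ and $\ell_t=\Lambda^{U'}_{t-}/\Lambda^{\bar v}_{t-}$, with $0/0=0$. Then
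\[
U''_t=\frac{\bar v_t-\theta\ell_tU'_t}{1-\theta\ell_t}
\]
is a probability measure, so $U''\in\Uadm$. The process $\Lambda''=(\Lambda^{\bar v}-\theta\Lambda^{U'})/(1-\theta)$ satisfies
\begin{equation}\label{e:mix}
\Lambda^{\bar v}_{t-}\bar v_t=\theta\Lambda^{U'}_{t-}U'_t+(1-\theta)\Lambda''_{t-}U''_t .
\end{equation}
The right side of \eqref{e:gir} is linear in the measure $\Lambda^U_{t-}U_t$. Hence $\Lambda''$ solves \eqref{e:gir} for $U''$, and $\Lambda''=\Lambda^{U''}$. By \eqref{e:reg} and \eqref{e:mix},
\[
\Phi(\bar v)=\theta\,\Phi(U')+(1-\theta)\,\Phi(U'').
\]
Since $\bar v$ is a minimizer, so is $U'$.

\emph{Step 2.} Suppose that almost surely $U^k_t\to U_t$ in total variation for all $t$. Then $\Lambda^{U^k}_T\to\Lambda^U_T$ in probability, by the exponential formula and dominated convergence for stochastic integrals. All these densities have mean one, so they converge in $L^1$. Hence $\Phi(U^k)\to\Phi(U)$.

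\emph{Step 3.} Define Markov policies
\[
v_k=\Bigl(f\wedge k+1-\int_\Act(f\wedge k)\,d\bar v\Bigr)\bar v\ \le\ (k+1)\,\bar v .
\]
They converge pointwise to $\tilde v$ in total variation. By \eqref{e:prod}, $\Lambda^{v_k}$ vanishes whenever $\Lambda^{\bar v}$ does. The ratio $\Lambda^{v_k}/\Lambda^{\bar v}$ is continuous between jumps of $S$ and is multiplied by at most $k+1$ at each jump. For $l\ge2$, let $\sigma_l$ be the first time it exceeds $l$. Then $\sigma_l\to\infty$ as $l\to\infty$.

Let $U^{k,l}$ use $v_k$ on $[0,\sigma_l]$ and $\bar v$ afterwards. The ratio $\Lambda^{U^{k,l}}/\Lambda^{\bar v}$ does not increase after $\sigma_l$, so Step 1 applies with $L=(k+1)l$. Thus $U^{k,l}$ is optimal. Let $l\to\infty$ and then $k\to\infty$, using Step 2.
\end{proof}

\section{Analysis of Discounted Cost Criterion}\label{s:disc}

Here $\cO=\Rd$, and we drop the index $\alpha$. The cost of a control is determined by its flow, through $\cJ(\pi)=\int e^{-\alpha t}c\,d\pi$. The next two proofs use only the following two properties of the cost. We word the proofs for general $\cO$, for use in Section~\ref{s:fe}.
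\begin{itemize}
\item[(P1)] If $\pi^n\to\pi$ as in Lemma~\ref{l:cpt}, then $\cJ_n(\pi^n)\to\cJ(\pi)$.
\item[(P2)] For each $z$, the map $U\mapsto\cJ^U(z)$ is a regular cost.
\end{itemize}
The cost incurred after time $T$ is at most $Me^{-\alpha T}/\alpha$ in absolute value, which gives (P2). Together with \eqref{e:conv}, (A5) and Lemma~\ref{l:est}(ii), it also gives (P1).

\begin{theorem}\label{th:dc}
Suppose (A1)--(A6) hold. Then $V_\alpha$ is continuous, it is attained at each initial state by a Markov policy, and $V^n_\alpha\to V_\alpha$ uniformly on compact sets.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:sup}, $V(z)$ is the infimum of $\cJ(\pi)$ over flows starting at $z$, and also the infimum over Markov policies. Let $z_n\to z$. Apply Lemma~\ref{l:cpt} and (P1) to any subsequence of flows that are $1/n$-optimal for the $n$th model at $z_n$. This gives $\liminf_nV^n(z_n)\ge V(z)$. Applying them to the flows of a fixed $v\in\Um$ gives $\cJ^v_n(z_n)\to\cJ^v(z)$, and hence $\limsup_nV^n(z_n)\le V(z)$. So $V^n(z_n)\to V(z)$.

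For the constant sequence of models, this argument shows that $V$ is continuous and that the infimum is attained. Uniform convergence on compact sets follows.
\end{proof}

\begin{theorem}\label{th:dr}
Suppose (A1)--(A6) hold. Then the discounted problem is robust in the sense of \eqref{e:rob}.
\end{theorem}

\begin{proof}
Otherwise there are $\eps>0$ and, along a subsequence, $z_n\to z$ and $v_n\in\Um$ such that
\[
\cJ^{v_n}_n(z_n)-V^n(z_n)\to0,\qquad \cJ^{v_n}(z_n)\ge V(z_n)+\eps .
\]
Let $\pi^n$ and $\tilde\pi^n$ be the flows of $v_n$ from $z_n$ in the $n$th model and in the true model. By Lemma~\ref{l:cpt} we may assume that $\pi^n\to\pi$ and $\tilde\pi^n\to\tilde\pi$. Both limits are flows of the true model starting at $z$. By (P1) and Theorem~\ref{th:dc},
\begin{equation}\label{e:contra}
\cJ(\pi)=V(z),\qquad\cJ(\tilde\pi)\ge V(z)+\eps .
\end{equation}

By Lemma~\ref{l:ac}(iii), $\Ind_\cO\tilde\pi=F\,\Ind_\cO\pi$ for a Borel function $F\ge0$. Let $\bar v$ be the policy of $\pi$, and let $\bar F(t,z)=F(t,z,\bar v(t,z))$. Put $f=F/\bar F$ where $0<\bar F<\infty$, and $f=1$ elsewhere. Then $\tilde v=f\bar v$ is a version of the policy of $\tilde\pi$. By Lemma~\ref{l:sup}, $\cJ(\pi)=\cJ^{\bar v}(z)$ and $\cJ(\tilde\pi)=\cJ^{\tilde v}(z)$. Thus $\bar v$ is optimal at $z$. By (P2) and Lemma~\ref{l:face} so is $\tilde v$, contradicting \eqref{e:contra}.
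\end{proof}

We now show that (A6) cannot be weakened.

\begin{theorem}\label{th:nec}
Let $N\ge2$, $\alpha>0$ and $\Act=\{0,1\}$. Let $a$ and $a_n$ satisfy (A1)--(A4) with the same constants and zero drift, and suppose that (A6) fails. Then there are switching rates and a running cost, bounded, smooth in $x$ and common to all models, together with $z\in E$ and $\kappa>0$, such that for infinitely many $n$:
\begin{itemize}
\item[(i)] $V^n_\alpha(z)\le V_\alpha(z)-\kappa$;
\item[(ii)] every $v\in\Um$ with $\cJ^v_{\alpha,n}(z)\le V^n_\alpha(z)+\kappa$ has $\cJ^v_\alpha(z)\ge V_\alpha(z)+\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:avg} there are $i$ and $f\in C_c^\infty(\Rd)$ such that $u_n=G^{n,i}_\alpha f$ does not converge locally in measure to $u=G^i_\alpha f$. Replacing $f$ by $-f$ if necessary, we find $R,\delta>0$ such that
\[
A_n=\{x\in B_R:u_n(x)<u(x)-4\delta\}
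\]
has measure at least $\delta$ for infinitely many $n$. We consider only these $n$. The function $u$ is continuous by Theorem~\ref{th:dc}, so there is a bounded smooth $w$ with $|w-u|\le\delta$.

Fix $j\ne i$ and $z=(0,j)$. Put $m_{ji}(x,\zeta)=\zeta$, $c(x,i,\zeta)=f(x)$ and $c(x,j,\zeta)=\zeta(2\delta-w(x))$. Let all other rates and costs be zero. For $v\in\Um$ write $p(t,x)=v(t,x,j)(\{1\})$. A jump at position $x$ is followed by the expected cost $u_n(x)$, so
\[
\cJ^v_n(z)=\Exp^{n,v}_z\int_0^\infty e^{-\alpha t}\Ind_{\{S_t=j\}}\,p(t,X_t)\,(2\delta-w+u_n)(X_t)\,dt .
\]
The same formula holds for the true model, with $u$ in place of $u_n$. Since $2\delta-w+u\ge\delta$, we have $V(z)=0$. On $A_n$ we have $2\delta-w+u_n<-\delta$. Taking $p=\Ind_{A_n}$ and using Lemma~\ref{l:est}(iii), we get $V^n(z)\le-2\kappa_1$ for some $\kappa_1>0$ independent of $n$.

Suppose $\cJ^v_n(z)\le V^n(z)+\kappa_1$. Then $\cJ^v_n(z)\le-\kappa_1$. By Lemma~\ref{l:est}(i),(ii), there are a compact $K\subset(0,\infty)\times\Rd$ and $\kappa_2>0$, independent of $n$ and $v$, with $\int_Kp\,dt\,dx\ge\kappa_2$. Apply Lemma~\ref{l:est}(iii) to the true model and the set $K\cap\{p\ge\kappa_2/(2|K|)\}$. It gives $\cJ^v(z)\ge\kappa_3$, with $\kappa_3>0$ independent of $n$ and $v$. Take $\kappa=\kappa_1\wedge\kappa_3$.
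\end{proof}

\section{Analysis of Ergodic Cost}\label{s:erg}

Let $\cO=\Rd$. We use the stability and irreducibility conditions of \cite{PR25}, the latter for the true model only.
\begin{itemize}
\item[(A7)]
\begin{itemize}
\item[(i)] There are nonnegative $\Lyap\in C^2(E)$ and $h\in C(E)$, with $h\to\infty$ as $|x|\to\infty$, and $\widehat C>0$, such that $\sL_\zeta\Lyap\le\widehat C-h$ and $\sL^n_\zeta\Lyap\le\widehat C-h$ for all $n$ and $\zeta$.
\item[(ii)] For every nonempty proper subset $\Reg_1\subset\Reg$ there are $i\in\Reg_1$ and $j\notin\Reg_1$ such that $\min_\zeta m_{ij}(\cdot,\zeta)>0$ on a set of positive measure.
\end{itemize}
\end{itemize}

Under (A7)(ii), every flow of the true model has
\begin{equation}\label{e:D}
D=(0,\infty)\times E .
\end{equation}
Indeed, Lemma~\ref{l:ac}(i) for a constant sequence shows that $\pi$ charges every subset of $D$ of positive measure. The set $\Reg_1=\{j:t_j=0\}$ is nonempty. If it were proper, the pair $i,j$ from (A7)(ii) would give $\pi(W_j)>0$, contrary to Lemma~\ref{l:ac}(ii).

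Let $\sG$ be the set of probability measures $\xi$ on $E\times\Act$ with $\int\sL_\zeta\phi\,d\xi=0$ for all $\phi\in C^2_c(E)$. Equivalently, $dt\otimes\xi$ is a flow of the true model. Write $\xi=\eta(dz)\,v(z)(d\zeta)$. By Lemma~\ref{l:sup}, $\xi\in\sG$ if and only if $\eta$ is invariant under $v$. In that case $\eta$ is equivalent to Lebesgue measure, by Lemma~\ref{l:est}(ii) and \eqref{e:D}.

\begin{lemma}\label{l:emp}
Suppose (A1)--(A7) hold.
\begin{itemize}
\item[(i)] Let $z_n\in E$ and $U_n\in\Uadm$. There are flows $\pi^n$ of the $n$th model and $\xi\in\sG$ with $\xi(h)\le\widehat C$ such that, along a subsequence, $\pi^n\to dt\otimes\xi$ and $\sE^n_{z_n}(U_n)\to\xi(c)$. If $U_n\in\Usm$, then $\pi^n$ has policy $U_n$.
\item[(ii)] For each $v\in\Usm$, exactly one $\xi_v\in\sG$ has policy $v$. It satisfies $\xi_v(h)\le\widehat C$ and $\sE_z(v)=\xi_v(c)$ for all $z$. Moreover $\sE^*=\inf_{\xi\in\sG}\xi(c)$.
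\end{itemize}
\end{lemma}

\begin{proof}
(i) Choose $T_n\ge n(1+\Lyap(z_n))$ such that the mean cost over $[0,T_n]$ is within $1/n$ of $\sE^n_{z_n}(U_n)$. Define
\[
\xi^n_s(f)=\frac1{T_n}\Exp^{n,U_n}_{z_n}\int_s^{s+T_n}f(Z_t,U_t)\,dt .
\]
Then $\pi^n=ds\,\xi^n_s$ is a flow of the $n$th model. It\^o's formula and (A7)(i) give $\xi^n_0(h)\le\widehat C+1/n$, so the initial laws are tight and Lemma~\ref{l:cpt} applies. The total variation of $\xi^n_s-\xi^n_0$ is at most $2s/T_n$, so the limit has the form $ds\otimes\xi$. Finally $\xi^n_0(c_n)\to\xi(c)$, by \eqref{e:conv}, (A5) and Lemma~\ref{l:est}(ii).

(ii) If $\eta_1$ and $\eta_2$ are invariant under $v$, then so are $(\eta_1-\eta_2)^+$ and $(\eta_1-\eta_2)^-$. These are mutually singular and have equal mass, and each is either zero or equivalent to Lebesgue measure. Hence $\eta_1=\eta_2$. The other assertions follow from (i), applied to the true model and constant sequences.
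\end{proof}

\begin{theorem}\label{th:ec}
Suppose (A1)--(A7) hold. Then $\sE^{n*}\to\sE^*$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:emp}(i) along an arbitrary subsequence. With $1/n$-optimal pairs $(z_n,U_n)$ it gives $\liminf_n\sE^{n*}\ge\sE^*$. With fixed $z$ and $v\in\Usm$ it gives $\sE^n_z(v)\to\xi_v(c)$, and hence $\limsup_n\sE^{n*}\le\sE^*$.
\end{proof}

The ergodic cost is not a regular cost, so Lemma~\ref{l:face} does not apply directly. We reduce to it by killing and restarting the process on a compact set. Kernels of this kind go back to Neveu \cite{Ne72}.

\begin{lemma}\label{l:eface}
Suppose the true model satisfies (A1)--(A4) and (A7). Let $\xi,\tilde\xi\in\sG$ with $\xi(c)=\sE^*$ and $\tilde\xi\ll\xi$. Then $\tilde\xi(c)=\sE^*$.
\end{lemma}

\begin{proof}
As in the proof of Theorem~\ref{th:dr}, write $\xi=\xi_{\bar v}$ and $\tilde\xi=\xi_{\tilde v}$, where $\tilde v=f\bar v$ and both policies are stationary.

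\emph{Step 1 (killing).} Choose $K=\bar B_R\times\Reg$ such that $h\ge\widehat C+1$ outside $K$. Put
\[
\Gamma_t=\exp\Bigl(-\int_0^t\Ind_K(Z_s)\,ds\Bigr),\qquad
\bar h=h-\widehat C+(\widehat C+1)\Ind_K\ge1,\qquad \bar\Lyap=\Lyap+\widehat C+1 .
\]
Then $\sL_\zeta\bar\Lyap-\Ind_K\bar\Lyap\le-\bar h$. By It\^o's formula and localization, for every control $U$ and stopping time $\sigma$,
\begin{equation}\label{e:kill}
\Exp^U_z\Bigl[\int_\sigma^\infty\Gamma_t\,\bar h(Z_t)\,dt\Bigm|\mathcal F_\sigma\Bigr]\le\Gamma_\sigma\bar\Lyap(Z_\sigma)
\quad\text{on }\{\sigma<\infty\}.
\end{equation}
For $z\in K$ this gives $\Exp^U_z\int_0^\infty\Gamma_t\bar h(Z_t)\,dt\le C$, and so $\Exp^U_z\Gamma_T\le C/T$. Given $L>0$, choose a compact $K_L$ outside which $\bar h\ge L$, and let $\sigma$ be the first time after $T$ at which $Z$ is in $K_L$. Splitting the integral at $\sigma$ and using \eqref{e:kill}, we get
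\begin{equation}\label{e:tail}
\Exp^U_z\int_T^\infty\Gamma_t\,dt\le\frac CL+\frac CT\sup_{K_L}\bar\Lyap .
\end{equation}
So the left side tends to zero as $T\to\infty$, uniformly in $U\in\Uadm$ and $z\in K$.

\emph{Step 2 (a chain on $K$).} For $z\in K$ and Borel $A\subset K$ define
\[
\Pi^U_z(\varphi)=\Exp^U_z\int_0^\infty\Gamma_t\,\varphi(Z_t,U_t)\,dt,\qquad
H^U(z,A)=\Pi^U_z(\Ind_A),\qquad r^U(z)=\Pi^U_z(c-\sE^*).
\]
The function $r^U$ is bounded. Since $\Gamma_t\to0$, $H^U$ is a Markov kernel on $K$, and each $H^U(z,\cdot)$ is absolutely continuous.

For every $\eps>0$ there is $\delta>0$ such that $H^U(z,A)\ge\delta$ for all $U$, all $z\in K$ and all $A$ with $|A|\ge\eps$. Indeed, $H^U(z,A)\ge e^{-2}\,\Exp^U_z\int_1^2\Ind_A(Z_t)\,dt$. If this tended to zero along some sequence $(U_n,z_n,A_n)$, then Lemma~\ref{l:cpt}, Lemma~\ref{l:ac}(i) and \eqref{e:D} would give a contradiction.

Take $\eps=|K|/2$ and apply the bound to $A$ or to $K\setminus A$. This yields $|H^U(z,A)-H^U(z',A)|\le1-\delta$ for all $z,z'$ and $A$. Thus $H^U$ contracts oscillations by the factor $1-\delta$ and has a unique invariant law $\nu^U$. This law is equivalent to Lebesgue measure on $K$.

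It\^o's formula gives $\Pi^U_z(\sL_\zeta\phi)=H^U\phi(z)-\phi(z)$ for $\phi\in C^2_c(E)$. Hence $\int\nu^U(dz)\,\Pi^U_z$ is a positive multiple of an element of $\sG$, which is $\xi_v$ if $U=v\in\Usm$. Consequently
\begin{equation}\label{e:sign}
\nu^U(r^U)\ge0\ \text{ for }U\in\Uadm,\qquad
\nu^v(r^v)=0\iff\xi_v(c)=\sE^*\ \text{ for }v\in\Usm .
\end{equation}

\emph{Step 3 (a regular cost minimized by $\bar v$).} Since $\nu^{\bar v}(r^{\bar v})=0$, the series $\psi=\sum_{k\ge0}(H^{\bar v})^kr^{\bar v}$ converges uniformly on $K$. Put
\[
\Delta^U=r^U+H^U\psi-\psi .
\]
Then $\Delta^{\bar v}=0$, and $\nu^U(\Delta^U)=\nu^U(r^U)\ge0$ for every $U$. Given $U$, let $U'$ follow $U$ if $Z_0\in K$ and $\Delta^U(Z_0)<0$, and follow $\bar v$ otherwise. Then $\Delta^{U'}=\min(\Delta^U,0)$, and this function has a nonnegative integral against $\nu^{U'}$. Hence $\Delta^U\ge0$ almost everywhere on $K$.

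With $\nu=\nu^{\tilde v}$, consider
\[
\Phi(U)=\int\Pi^U_z(c-\sE^*+\Ind_K\psi)\,\nu(dz)=\nu(\Delta^U)+\nu(\psi).
\]
By \eqref{e:tail} this is a regular cost, and we have just shown that $\bar v$ minimizes it. Lemma~\ref{l:face} gives $\nu^{\tilde v}(r^{\tilde v})=\nu(\Delta^{\tilde v})=0$. Now \eqref{e:sign} completes the proof.
\end{proof}

\begin{theorem}\label{th:er}
Suppose (A1)--(A7) hold. For every $\eps>0$ there are $\delta>0$ and $n_0$ such that, for all $n\ge n_0$ and $v\in\Usm$,
\[
\inf_{z\in E}\sE^n_z(v)\le\sE^{n*}+\delta\quad\Longrightarrow\quad\sup_{z\in E}\sE_z(v)\le\sE^*+\eps .
\]
\end{theorem}

\begin{proof}
Otherwise, along a subsequence, there are $z_n\in E$ and $v_n\in\Usm$ with $\sE^n_{z_n}(v_n)-\sE^{n*}\to0$ and $\xi_{v_n}(c)\ge\sE^*+\eps$. By Lemma~\ref{l:emp}(i) and Theorem~\ref{th:ec}, along a further subsequence there are flows $\pi^n$ of the $n$th model, with policies $v_n$, such that $\pi^n\to dt\otimes\xi$ and $\xi(c)=\sE^*$.

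The true flows $dt\otimes\xi_{v_n}$ have the same policies. Their initial laws are tight because $\xi_{v_n}(h)\le\widehat C$. By Lemma~\ref{l:cpt} we may assume that they converge to $dt\otimes\tilde\xi$, where $\tilde\xi\in\sG$ and $\tilde\xi(c)\ge\sE^*+\eps$. Lemma~\ref{l:ac}(iii) and \eqref{e:D} give $\tilde\xi\ll\xi$. This contradicts Lemma~\ref{l:eface}.
\end{proof}

\section{Finite Horizon Cost and Control up to an Exit Time}\label{s:fe}

\begin{theorem}\label{th:fe}
Suppose (A1)--(A6) hold, and let $g$, $\beta$ and $\cO$ be as in Section~\ref{s:prob}. Then $V^n_T\to V_T$ uniformly on compact sets, and $V^n_e\to V_e$ uniformly on $\bar\cO\times\Reg$. Both problems are robust in the sense of \eqref{e:rob}.
\end{theorem}

\begin{proof}
In the exit time problem we may assume that $\beta=0$. To see this, add to every model an absorbing regime, entered at rate $\beta$, in which $a=I$ and $b,c,g$ vanish. This preserves (A1)--(A6), after enlarging the constants. The undiscounted cost in the enlarged model equals the original cost, whatever the control does in the new regime.

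For a flow $\pi$ and $t>0$ put
\[
\cJ^{(t)}(\pi)=\int_{\{s\le t\}}\Ind_\cO\,c\,d\pi+\mu_t(g).
\]
As a function of the control, this has the form \eqref{e:reg}. It satisfies (P1) by Lemma~\ref{l:cpt}, (A5) and Lemma~\ref{l:est}(ii). The finite horizon cost is $\cJ^{(T)}$ with $\cO=\Rd$. By Lemma~\ref{l:est}(i), the exit time cost is the limit of $\cJ^{(t)}$ as $t\to\infty$, uniformly in the model, the control and the initial state. So both costs satisfy (P1) and (P2), and the proofs of Theorems~\ref{th:dc} and~\ref{th:dr} apply without change.
\end{proof}

When the diffusion matrices themselves converge, the conclusion extends from near-optimal policies to all Markov policies.

\begin{theorem}\label{th:unif}
Suppose (A1)--(A5) hold and $a_n\to a$ locally in measure. For the discounted, finite horizon and exit time costs, and every compact set $K$ of initial states,
\[
\sup_{v\in\Um}\,\sup_{z\in K}|\cJ^v_n(z)-\cJ^v(z)|\to0 .
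\]
If (A7) also holds, then $\sup_{v\in\Usm}\sup_{z\in E}|\sE^n_z(v)-\sE_z(v)|\to0$.
\end{theorem}

\begin{proof}
(A6) holds by Lemma~\ref{l:avg}. Let $\pi^n\to\pi$ as in Lemma~\ref{l:cpt}, with policies $v_n$. Fix a regime $i$, and let $q_n(t,x)$ and $q(t,x)$ be the densities of the $(t,x)$-marginals of $\Ind_\cO\pi^n$ and $\Ind_\cO\pi$ in that regime.

\emph{Step 1: $q_n\to q$ in $L^1((0,T)\times\Rd)$ for every $T$.} By \eqref{e:conv} the convergence holds weakly in $L^1$. It suffices to prove that
\begin{equation}\label{e:weak}
\int\chi f_nq_n\,dt\,dx\to0
\end{equation}
whenever $\chi\in C_c^\infty((0,T)\times\Rd)$ and $f_n\to0$ weakly$^*$ in $L^\infty$. Indeed, along a subsequence $\operatorname{sign}(q_n-q)$ has a weak$^*$ limit $s$. Taking $f_n=\operatorname{sign}(q_n-q)-s$ gives $\int\chi|q_n-q|\to0$, and tightness removes $\chi$.

Let $p=2(d+1)$, $\eps>0$ and $\operatorname{supp}\chi\subset(0,T)\times B_r$. Choose a smooth matrix field $\tilde a$, with bounded derivatives, such that $\|\tilde a-a(\cdot,i)\|_{L^p(B_r)}\le\eps$ and $\lambda I\le\tilde a\le\lambda^{-1}I$, where $\lambda$ does not depend on $\eps$. Let $P=\partial_t+\Tr(\tilde a\nabla^2)$, and let $w_n\in W^{1,2}_p((0,T)\times\Rd)$ solve $Pw_n=f_n\Ind_{B_r}$ with $w_n(T,\cdot)=0$ \cite[Chapter 5]{Kr08}. Then $w_n\to0$ weakly in $W^{1,2}_p$. Since $p>d+2$, both $w_n$ and $\nabla w_n$ tend to zero locally uniformly. So for $\phi_n=\chi w_n$, the functions $\phi_n$, $\nabla\phi_n$ and $P\phi_n-\chi f_n$ tend to zero uniformly.

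The constant coefficient $L^p$ estimate and a fine partition of unity give
\[
\|\nabla^2\phi_n\|_p\le C(d,\lambda)\|P\phi_n\|_p+C(\tilde a)\bigl(\|\phi_n\|_p+\|\nabla\phi_n\|_p\bigr).
\]
Hence $\limsup_n\|\nabla^2\phi_n\|_p\le C$, with $C$ independent of $\eps$. Apply the It\^o--Krylov formula \cite[Section 2.10]{Kr80} to $\phi_n(t,X_t)\Ind_{\{S_t=i\}}$ up to $T\wedge\tau\wedge\tau_R$. The boundary, drift and switching terms are $o(1)$. Lemma~\ref{l:est}(ii) and H\"older's inequality yield
\[
\Bigl|\Exp^{n,v_n}\int_0^{T\wedge\tau\wedge\tau_R}(\chi f_n)(t,X_t)\Ind_{\{S_t=i\}}dt\Bigr|
\le C(R,T)\|a_n(\cdot,i)-\tilde a\|_{L^p(B_r)}\|\nabla^2\phi_n\|_p+o(1).
\]
Let $n\to\infty$, then $\eps\to0$, and then $R\to\infty$. This proves \eqref{e:weak}.

\emph{Step 2.} Let $v_n\in\Um$ and $z_n\to z$. Along a subsequence, $v_n\to\hat v$ in the weak$^*$ topology of Borkar \cite{Bo89}, and the flows of $v_n$ from $z_n$ converge, both in the $n$th model and in the true model. By Step 1 their densities converge strongly, so both limits have policy $\hat v$. By Lemma~\ref{l:sup} and (P1), $\cJ^{v_n}_n(z_n)$ and $\cJ^{v_n}(z_n)$ both tend to $\cJ^{\hat v}(z)$. This proves the first assertion.

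For the second, let $v_n\in\Usm$ and $z_n\in E$, so that $\hat v\in\Usm$. The same argument shows that the flows of Lemma~\ref{l:emp}(i) and the flows $dt\otimes\xi_{v_n}$ both converge to $dt\otimes\xi_{\hat v}$ along a subsequence.
\end{proof}

Combining this with the convergence of the values gives the following. For Markov policies it extends \cite[Corollary 6.1]{PR25} to measurable coefficients.

\begin{corollary}
For each criterion, under the corresponding hypotheses of Theorem~\ref{th:unif}, a Markov policy (stationary, in the ergodic case) that is $\eps$-optimal at $z$ for the $n$th model is $(\eps+o(1))$-optimal at $z$ for the true model. The $o(1)$ term does not depend on the policy or on $\eps$.
\end{corollary}

\section{Examples}\label{s:ex}

\begin{example}[Oscillating diffusion matrices]\label{ex:hom}
Let $a_n(x,i)=A(nx,i)$, where $A(\cdot,i)$ is smooth, periodic and positive definite. Let $\eta_i$ be the invariant law of $\Tr(A(\cdot,i)\nabla^2)$ on the torus. By Freidlin's theorem \cite{Fr64}, (A6) holds with the constant matrix $a(\cdot,i)=\int A(y,i)\,\eta_i(dy)$. Our continuity and robustness theorems therefore apply, under their hypotheses on the other data. Yet $a_n$ does not converge in measure unless $A$ is constant in $x$.
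\end{example}

\begin{example}[The two limit flows differ]\label{ex:1d}
Let $d=N=1$, $\Act=\{0,1\}$, $b=0$, $c=\zeta$, $\alpha=1$ and $L>1$. Put $a_n(x)=1$ if the fractional part of $nx$ is less than $1/2$, and $a_n(x)=L$ otherwise. The $n$th diffusion is a Brownian motion $B$ run by the inverse of the clock $\int_0^t(2a_n(B_s))^{-1}ds$. By the occupation time formula, (A6) holds with $a=2L/(L+1)$, and the fraction of time spent in $\{a_n=L\}$ tends to $1/(L+1)$. All optimal values are zero. The policies $v_n=\Ind_{\{a_n=L\}}$ satisfy
\[
\cJ^{v_n}_n(x)\to\frac1{L+1},\qquad \cJ^{v_n}(x)\to\frac12 .
\]
So Theorem~\ref{th:unif} fails under (A6) alone, although Theorem~\ref{th:dr} holds.
\end{example}

\begin{example}[Uniformity in (A3) is needed]\label{ex:sticky}
Let $d=N=1$, $b=0$ and $1/a_n(x)=1+n\varphi(nx)$, where $0\le\varphi\in C_c^\infty(\RR)$ has integral one. Each $a_n$ is smooth and uniformly elliptic, and $a_n\to1$ away from the origin. Let $c=f(x)$ be smooth and bounded, with a strict global maximum at $0$. The discounted values satisfy $u_n''=(\alpha u_n-f)/a_n$, so they are locally uniformly Lipschitz. If they converged to the value $u$ for $a=1$, we would get $u''=(\alpha u-f)(1+\delta_0)$, and hence $\alpha u(0)=f(0)$. But $\alpha u(0)<f(0)$.
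\end{example}

\begin{example}[Uniqueness in law is needed]\label{ex:uniq}
Let $N=1$, and let $a$ be any Borel matrix field with $\lambda I\le a\le\lambda^{-1}I$ for which (A4) fails. Then there are smooth $a_n\to a$ a.e., with the same bounds, along which the values of some uncontrolled discounted problem do not converge. This is essentially known \cite{Kr92,Na97}. We give a short proof using the mollification of \cite{Tr16}.

Solutions of the martingale problem exist \cite{Kr80}. By \cite[Section 6.2]{SV}, two solutions from some point $x_0$ have different one-dimensional marginals. So for some $\alpha>0$ and $f\in C_c^\infty(\Rd)$, their $\alpha$-discounted occupation densities $q$ and $q'$ satisfy $\int fq\ne\int fq'$. We may assume $q,q'>0$ a.e., by averaging both solutions with a strong Markov one, to which \eqref{e:low} applies.

Let $\varphi_n$ be the probability density proportional to $\exp(-\sqrt{1+n^2|x|^2})$, and put $a_n=((aq)*\varphi_n)/(q*\varphi_n)$. These matrices are smooth and globally Lipschitz, obey the same bounds as $a$, and converge to $a$ a.e. By Schauder theory, $u_n=G^n_\alpha f$ has two bounded continuous derivatives. It\^o's formula for $u_n*\varphi_n$ gives
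\[
(u_n*\varphi_n)(x_0)=\int\bigl(\alpha u_n-\Tr(a_n\nabla^2u_n)\bigr)\,(q*\varphi_n)\,dx
=\int f\,(q*\varphi_n)\,dx\to\int fq\,dx .
\]
The $u_n$ are uniformly H\"older continuous by the Krylov--Safonov theorem \cite[Chapter V]{Ba98}, so $u_n(x_0)\to\int fq$. Repeat the construction with $q'$ and interlace the two sequences.
\end{example}

\section{Conclusion}\label{s:con}

For regime-switching diffusions satisfying (A1)--(A5), convergence in law of the driftless diffusions implies continuity and robustness under all four criteria, with (A7) added in the ergodic case. With at least two regimes it is also necessary for these properties to hold in all discounted problems. No continuity of the coefficients in the state is required.

The proofs use compactness and give no rate of convergence. They also rely on the diffusion matrix being uncontrolled, so that all controlled laws have densities with respect to one reference law. Controlled diffusion matrices and weakly convergent controlled drifts are not covered.

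\appendix
\section{Proofs of the basic estimates}

\subsection*{The controlled law}
On $B_R$ the coefficients in \eqref{e:gir} are bounded, so
\begin{equation}\label{e:mom}
\Exp^\circ_z\sup_{t\le T\wedge\tau_R}\bigl((\Lambda^U_t)^2+(\Theta^U_t)^{-1}\bigr)\le C(R,T).
\end{equation}
By Girsanov's theorem \cite[Section III.3]{JS}, the law with density $\Lambda^U_{T\wedge\tau_R}$ solves the controlled martingale problem up to $T\wedge\tau_R$. By (A2), $\sL_\zeta(1+|x|^2)\le C(1+|x|^2)$. Under that law, therefore,
\begin{equation}\label{e:nonexp}
\Prob(\tau_R\le T)\le e^{CT}\,\frac{1+|x|^2}{1+R^2}.
\end{equation}
Letting $R\to\infty$ shows that $\Lambda^U$ is a martingale.

For a Markov policy, uniqueness follows from (A4). Within a regime the drift is removed locally by Girsanov's theorem \cite[Sections 6.4 and 10.1]{SV}. Adding jumps between regimes at bounded rates, and stopping at an exit time, both preserve uniqueness \cite[Sections 4.6 and 4.10]{EK}.

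\begin{proof}[Proof of Lemma~\ref{l:est}]
(i) The first assertion is \eqref{e:nonexp}. If $\cO$ is bounded and $k$ is large, then $\sL_\zeta e^{kx_1}$ is bounded below on $\cO$ by a positive constant. It\^o's formula gives $\Exp^U\tau\le C$ and $\Exp^U(\tau-T)^+\le C\,\Prob^U(\tau>T)\le C^2/T$.

(ii) The inequality is Krylov's estimate for It\^o processes with bounded drift and bounded, uniformly nondegenerate diffusion \cite[Section 2.2]{Kr80}. The consequence follows from it and (i).

(iii) We use the following lower bound of Krylov \cite[Section 5]{Kr21}. Consider a strong Markov diffusion with generator $\Tr(a\nabla^2)$, where $a$ is Borel and $\lambda I\le a\le\lambda^{-1}I$, and let $\sigma$ be its exit time from $B_r(y)$. If $|x-y|\le r/2$ and the Borel set $A\subset[r^2,2r^2)\times B_r(y)$ has $|A|\ge\eps$, then
\begin{equation}\label{e:low}
\Exp_x\int_0^\sigma\Ind_A(t,X_t)\,dt\ge\delta(d,\lambda,r,\eps)>0 .
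\end{equation}
The case $d=1$ follows by adding an independent Brownian coordinate. Under (A4), only the values of $a$ in the ball matter.

We may assume that $\cO$ is bounded. Cover $K$ by finitely many cylinders $(s+r^2,s+2r^2)\times B_r(y)$ with $s>0$ and $B_r(y)\subset\cO$. One of them contains a fixed fraction of $A$. Since $\cO$ is connected, the support theorem \cite[Section I.8]{Ba98} bounds from below the $Q^j_x$-probability that $\tau>s$ and $|X_s-y|\le r/2$. The bound is uniform over $x\in K_0$ and over the models. With the Markov property and \eqref{e:low}, this gives $Q^j_x\int_0^\tau\Ind_A(t,X_t)\,dt\ge\delta_0$ for a uniform $\delta_0>0$.

Let $K\subset(0,T)\times\cO$. Let $Y=\int_0^\tau\Ind_A(t,X_t)\,dt$ if $S$ does not jump on $[0,T\wedge\tau]$, and $Y=0$ otherwise. Then $Y\le T$ and $\Exp^\circ_{x,j}Y\ge e^{-NT}\delta_0$. On $\{Y>0\}$ we have $\Lambda^U_{T\wedge\tau}=\Theta^U_{T\wedge\tau}$. The Cauchy--Schwarz inequality and \eqref{e:mom} give
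\[
(\Exp^\circ_{x,j}Y)^2\le\Exp^U_{x,j}[Y]\;\Exp^\circ_{x,j}\bigl[Y/\Theta^U_{T\wedge\tau}\bigr]\le C\,\Exp^U_{x,j}Y .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sup}]
We use the following case of the theorem of Kurtz and Stockbridge on forward equations \cite{KS98,KS01}. Let $\Xi$ be a compact metric space, and let $\mathsf A\colon C^2_c(E)\to C_0(E\times\Xi)$ be linear and satisfy the positive maximum principle for each fixed $\vartheta\in\Xi$. Let $\vartheta(t,z)$ be a Borel map into $\Xi$, and let the probability measures $\mu_t$ satisfy
\[
\mu_t(\phi)=\mu_0(\phi)+\int_0^t\!\!\int\mathsf A\phi(z,\vartheta(s,z))\,\mu_s(dz)\,ds,\qquad\phi\in C^2_c(E).
\]
Then there is a process $Y$ with $Y_t\sim\mu_t$ such that $\phi(Y_t)-\int_0^t\mathsf A\phi(Y_s,\vartheta(s,Y_s))\,ds$ is a martingale for every $\phi$.

To apply it, we treat the coefficients as controls. Choose a continuous $k(x)\ge1$ that dominates the norm of $(a,b,m)$. Let $\Xi$ be the set of constant coefficient triples of norm at most one, with nonnegative definite diffusion matrix and nonnegative rates. Let $\mathsf A\phi(z,\vartheta)$ be $k(x)$ times the operator \eqref{e:gen} with coefficients $\vartheta$. Then $\Ind_\cO\sL_{v(t,z)}\phi(z)=\mathsf A\phi(z,\vartheta(t,z))$ for a Borel map $\vartheta$.

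We obtain a solution $Y=(X,S)$ of the martingale problem for $\Ind_\cO\sL_v$ with marginals $\mu_t$. It has a right continuous version in the one-point compactification of $E$. Up to $\tau\wedge\tau_R$ its law is $\Prob^v_\nu$, so it does not explode. This finishes the proof when $\cO=\Rd$.

When $\cO$ is bounded, $X$ stays in $\bar\cO$, and it remains to show that $Y$ is constant after $\tau$. Condition on the past at $\tau$, and let $B_r(y)$ be an exterior ball at $X_\tau$. For large $\kappa$, the function $w(x)=e^{-\kappa r^2}-e^{-\kappa|x-y|^2}$ is nonnegative on $\bar\cO$, vanishes at $X_\tau$, and satisfies $\sL_\zeta w<0$ on $\cO$. Under the conditional law,
\[
0\le\Exp\,w(X_{\tau+t})=\Exp\int_\tau^{\tau+t}\Ind_\cO\,\sL_vw(Y_s)\,ds .
\]
So $X$ spends no time in $\cO$ after $\tau$. The generator then vanishes along the path, and $Y$ is constant.
\end{proof}

\end{document}
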